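# STRONG CONVERGENCE OF A HALPERN-TYPE PROXIMAL SEQUENCE IN LOCALLY UNIFORMLY CONVEX BANACH SPACES

Claude

*Autonomous unpublished manuscript*

We study the Kohsaka–Takahashi sequence for a maximal monotone operator with a zero, with weights satisfying $\alpha_n\to0$ and $\sum\alpha_n=\infty$ and with resolvent parameters $r_n>0$. In smooth, reflexive, locally uniformly convex spaces, we prove strong convergence under a variation condition on $\alpha_n/r_{n+1}$ which is weaker than $r_n\to\infty$. When $\inf r_n>0$, this condition is also necessary for convergence in all such spaces. Among smooth, strictly convex, reflexive spaces, the Kohsaka–Takahashi theorem holds precisely in the locally uniformly convex ones. If the space is also weakly uniformly convex, we determine the sequences $\{r_n\}$ for which every such choice of weights gives convergence.

## 1. Introduction

Convex minimization problems and variational inequalities in a real Banach space $E$ can both be written as

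$$0\in Tv, \tag{1.1}$$

where $T\subset E\times E^*$ is maximal monotone. In a Hilbert space, the proximal point algorithm approximates a solution in the weak topology (Rockafellar [16]). Kamimura and Takahashi [8] obtained strong convergence by adding an anchor $x$. Kohsaka and Takahashi [9] carried this method to Banach spaces in the form

$$x_{n+1}=J^{-1}\bigl(\alpha_nJx+(1-\alpha_n)JJ_{r_n}x_n\bigr)\quad(n=1,2,\dots). \tag{1.2}$$

Here $J$ is the duality mapping, $J_r=(J+rT)^{-1}J$, $r_n>0$, and

$$\alpha_n\in[0,1],\qquad \lim_{n\to\infty}\alpha_n=0,\qquad \sum_{n=1}^\infty\alpha_n=\infty. \tag{1.3}$$

Write $P$ for the generalized projection onto $T^{-1}0$.

**Theorem 1.1** (Kohsaka and Takahashi [9]). *Suppose that $E$ is smooth and uniformly convex, $T^{-1}0\ne\emptyset$, and $x_1=x$. If (1.3) holds and $r_n\to\infty$, then $x_n\to Px$.*

The closest later result known to us admits bounded $\{r_n\}$ in exchange for more smoothness. A related theorem for relatively nonexpansive mappings is due to Nilsrakoo and Saejung [12].

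**Theorem 1.2** (Aoyama, Kimura, and Kohsaka [2, Theorem 5.2]). *Suppose that $E$ is uniformly convex with a uniformly Gâteaux differentiable norm, $T^{-1}0\neq\emptyset$, and $x,x_1\in E$. If (1.3) holds, $\alpha_n>0$, and $\inf_n r_n>0$, then $x_n\to Px$.*

In this paper we remove the uniformity assumptions on the norm and find what the parameters must then satisfy. The relevant condition is

$$\lim_{n\to\infty}\frac{\alpha_n}{r_{n+1}}=0,\qquad
\lim_{n\to\infty}\sum_{k=2}^n\left|\frac{\alpha_k}{r_{k+1}}-\frac{\alpha_{k-1}}{r_k}\right|\prod_{j=k+1}^n(1-\alpha_j)=0. \tag{V}$$

Under (1.3), it holds whenever $r_n\to\infty$. It also holds for $\alpha_n=1/n$ and $r_n=n^{-a}$ with $0\le a<1$. Assuming (1.3) and $T^{-1}0\ne\emptyset$, we prove the following for smooth, strictly convex, reflexive spaces.

1. If $E$ is locally uniformly convex and (V) holds, then $x_n\to Px$ (Theorem 3.2).
2. If $\inf r_n>0$ and (V) fails, then $\{x_n\}$ diverges for some operator on some locally uniformly convex space with a Fréchet differentiable norm (Theorem 4.2). We do not claim that (V) is necessary when $\inf r_n=0$.
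3. The statement of Theorem 1.1 is valid in $E$ if and only if $E$ is locally uniformly convex (Theorem 4.4).
4. If $E$ is both locally and weakly uniformly convex, then (V) can be replaced by
$$\liminf_{n\to\infty}\,(r_{n+1}+\dots+r_{n+L})>0\quad\text{for some }L\in\mathbb N. \tag{W}$$
When $E\neq\{0\}$, no weaker condition on $\{r_n\}$ alone suffices (Theorem 3.4 and Proposition 4.5). This result contains Theorems 1.1 and 1.2.

For constant $r_n$, condition (V) is Lorentz's strong regularity [10] of the averaging weights generated by $\{\alpha_n\}$. Brézis and Browder [3] used strong regularity in nonlinear ergodic theory. Variation conditions appear for Halpern's iteration in Wittmann [17] and Xu [18], and for Tikhonov-regularized flows in Hilbert spaces in Cominetti, Peypouquet, and Sorin [5]. Our convergence proof adapts the classical averaging argument for resolvents; see Brézis and Lions [4] and Passty [13]. Most of the work lies in the converse, where the norm and the operator are built together from the given parameters.

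## 2. Preliminaries

Throughout, $E$ is a smooth, strictly convex, reflexive real Banach space. Thus $J:E\to E^*$ is a bijection, and the resolvents of a maximal monotone operator are single-valued and defined on all of $E$ [15]. Weak convergence is written $\rightharpoonup$.

The space is *locally uniformly convex* if, for unit vectors, $\|u+u_n\|\to2$ implies $u_n\to u$. It is *weakly uniformly convex* if, for unit vectors, $\|u_n+v_n\|\to2$ implies $u_n-v_n\rightharpoonup0$. Uniformly convex spaces have both properties.

Put $\phi(u,v)=\|u\|^2-2\langle u,Jv\rangle+\|v\|^2$. Then $\phi(u,v)\ge(\|u\|-\|v\|)^2$, the equality $\phi(u,v)=0$ holds only for $u=v$, and

$$\phi(u,v)=\phi(u,w)+\phi(w,v)+2\langle u-w,Jw-Jv\rangle. \tag{2.1}$$

If $T^{-1}0\neq\emptyset$, then $Px$ is the unique minimizer of $\phi(\cdot,x)$ on $T^{-1}0$, and by [1],

$$\langle v-Px,Jx-JPx\rangle\le0\quad(v\in T^{-1}0). \tag{2.2}$$

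Section 4 uses the Schauder–Tychonoff theorem and the following two results.

**Theorem 2.1.**

1. ([7, Chapter II]) *A separable reflexive space has an equivalent norm which is locally uniformly convex and Fréchet differentiable.*
2. (Davis, Figiel, Johnson, and Pełczyński [6]) *A relatively weakly compact subset of a Banach space $X$ is a bounded subset of some reflexive Banach space $Y\subset X$ with continuous inclusion.*

**Lemma 2.2.** *Let $u\in E$ and let $\{u_n\},\{v_n\}$ be sequences in $E$.*

1. *If $\phi(u_n,u)\to0$, then $u_n\rightharpoonup u$.*
2. *If $\phi(u,u_n)\to0$, then $\phi(v,u_n)\to\phi(v,u)$ for every $v\in E$.*
3. *If $E$ is locally uniformly convex and $\phi(u,u_n)\to0$, then $u_n\to u$.*
4. *If $E$ is weakly uniformly convex, both sequences are bounded, and $\phi(u_n,v_n)\to0$, then $u_n-v_n\rightharpoonup0$.*

*Proof.* In (1), the sequence is bounded and $\phi(\cdot,u)$ is weakly lower semicontinuous, so $u$ is the only weak cluster point.

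In (2), we have $\|u_n\|\to\|u\|$ and $\langle u,Ju_n\rangle\to\|u\|^2$. By smoothness, $Ju$ is the only weak cluster point of $\{Ju_n\}$, which gives the claim.

In (4), we may pass to a subsequence along which $\|u_n\|$ and $\|v_n\|$ have a common limit. If it is zero, there is nothing to prove. Otherwise the normalized vectors satisfy $\langle\hat u_n,J\hat v_n\rangle\to1$. Hence $\|\hat u_n+\hat v_n\|\to2$, and the definition applies. The same argument proves (3). □

We use the following notation for the parameters:

$$\beta_1=1,\qquad\beta_{n+1}=\alpha_n,\qquad\varepsilon_n=\frac{\beta_n}{r_n},\qquad\pi_{k,n}=\prod_{j=k+1}^n(1-\beta_j).$$

For a sequence $\{\xi_n\}$ of numbers or vectors, put $\Delta\xi_1=\xi_1$ and $\Delta\xi_n=\xi_n-(1-\beta_n)\xi_{n-1}$. Under (1.3),

$$\sum_{k=1}^n\pi_{k,n}\Delta\xi_k=\xi_n,\qquad\sum_{k=1}^n\pi_{k,n}\beta_k=1,\qquad\lim_{n\to\infty}\pi_{k,n}=0. \tag{2.3}$$

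In particular, $\xi_n\to0$ implies $\sum_{k\le n}\pi_{k,n}\beta_k\xi_k\to0$.

**Lemma 2.3.** *Assume (1.3). Then (V) is equivalent to*

$$V_n:=\sum_{k=1}^n\pi_{k,n}|\Delta\varepsilon_k|\to0.$$

*It holds if $r_n\to\infty$, and also if $\varepsilon_n\to0$ and $\sum|\varepsilon_{n+1}-\varepsilon_n|<\infty$.*

*Proof.* Condition (V) says that $\varepsilon_n\to0$ and $\sum_{k=3}^n\pi_{k,n}|\varepsilon_k-\varepsilon_{k-1}|\to0$. Since $\varepsilon_n\le V_n$ and $\Delta\varepsilon_k=\varepsilon_k-\varepsilon_{k-1}+\beta_k\varepsilon_{k-1}$, the equivalence follows from (2.3). The first sufficient condition follows from $V_n\le2\sum_{k\le n}\pi_{k,n}\beta_k/r_k$, and the second from dominated convergence. □

## 3. Strong convergence theorems

In this section, $T$ is maximal monotone with $T^{-1}0\ne\emptyset$, and $\{x_n\}$ is given by (1.2) with arbitrary $x,x_1\in E$. Put

$$y_n=J_{r_n}x_n,\qquad a_n=\frac{Jx_n-Jy_n}{r_n}\in Ty_n,$$

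$$p=Px,\qquad s_n=\phi(p,y_n),\qquad t_n=2\langle y_n-p,Jx-Jp\rangle.$$

We express the estimates in terms of $\{y_n\}$, so that uniform continuity of $J^{-1}$ is not needed.

**Lemma 3.1.** *For $z\in E$ and $n\ge2$,*

$$\begin{aligned}\phi(z,y_n)+2r_n\langle y_n-z,a_n\rangle={}&\beta_n\bigl(\phi(z,x)-\phi(y_n,x)\bigr)\\&+(1-\beta_n)\bigl(\phi(z,y_{n-1})-\phi(y_n,y_{n-1})\bigr).\end{aligned} \tag{3.1}$$

*The sequence $\{y_n\}$ is bounded, and*

$$s_n+(1-\beta_n)\phi(y_n,y_{n-1})\le(1-\beta_n)s_{n-1}+\beta_nt_n\quad(n\ge2). \tag{3.2}$$

*For each $(z,z^*)\in T$, there is $M$ such that $h_n:=\phi(z,y_n)\le M$ for all $n$ and*

$$2r_n\langle y_n-z,z^*\rangle\le h_{n-1}-h_n+M\beta_n\quad(n\ge2). \tag{3.3}$$

*If $E$ is locally uniformly convex, $\alpha_n\to0$, and $s_n\to0$, then $x_n\to p$.*

*Proof.* By (2.1),

$$\phi(z,v)-\phi(y_n,v)=\phi(z,y_n)+2\langle y_n-z,Jv-Jy_n\rangle.$$

Averaging the cases $v=x$ and $v=y_{n-1}$ with weights $\beta_n$ and $1-\beta_n$ gives (3.1).

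Take $z=p$ and use $\langle y_n-p,a_n\rangle\ge0$. By induction, $s_n\le\max\{s_1,\phi(p,x)\}$, so $\{y_n\}$ is bounded. Since $\phi(p,x)-\phi(y_n,x)=t_n-\phi(y_n,p)$, we also obtain (3.2). Inequality (3.3) follows from (3.1) and $\langle y_n-z,a_n\rangle\ge\langle y_n-z,z^*\rangle$.

Finally, convexity of the squared dual norm gives $\phi(p,x_n)\le\beta_n\phi(p,x)+(1-\beta_n)s_{n-1}$. The last assertion now follows from Lemma 2.2(3). □

**Theorem 3.2.** *Let $E$ be smooth, reflexive, and locally uniformly convex, and let $T\subset E\times E^*$ be maximal monotone with $T^{-1}0\ne\emptyset$. If (1.3) and (V) hold, then for all $x,x_1\in E$ the sequence (1.2) converges strongly to $Px$.*

*Proof.* Consider the bounded sequence of averages $\bar y_n=\sum_{k=1}^n\pi_{k,n}\beta_ky_k$. Fix $(z,z^*)\in T$. Summation by parts gives

$$\sum_{k=2}^n\pi_{k,n}\varepsilon_k(h_{k-1}-h_k)=\pi_{1,n}\varepsilon_1h_1+\sum_{k=2}^n\pi_{k,n}(\Delta\varepsilon_k)h_{k-1}-\varepsilon_nh_n\le MV_n.$$

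Multiplying (3.3) at the index $k$ by $\pi_{k,n}\varepsilon_k$ and summing, we therefore get

$$2\langle\bar y_n-z,z^*\rangle\le2\pi_{1,n}\langle y_1-z,z^*\rangle+MV_n+M\sum_{k=2}^n\pi_{k,n}\beta_k\varepsilon_k.$$

The right-hand side tends to $0$. Thus every weak cluster point $v$ of $\{\bar y_n\}$ satisfies $\langle z-v,z^*\rangle\ge0$ for all $(z,z^*)\in T$. By maximality, $v\in T^{-1}0$. From (2.2), it follows that

$$\limsup_{n\to\infty}\langle\bar y_n-p,Jx-Jp\rangle\le0.$$

Iterating (3.2) yields

$$s_n\le\pi_{1,n}(s_1-t_1)+2\langle\bar y_n-p,Jx-Jp\rangle.$$

Hence $s_n\to0$, and $x_n\to p$ by Lemma 3.1. □

The next lemma is a variant of the subsequence method of Maingé [11], which was also used in [2].

**Lemma 3.3.** *Assume (1.3) and $\ell:=\limsup s_n>0$. Then there are $v\notin T^{-1}0$ and indices $n_i\to\infty$ such that $y_{n_i}\rightharpoonup v$ and, for every fixed $j\ge0$,*

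$$s_{n_i-j}\to\ell,\qquad\phi(y_{n_i-j},y_{n_i-j-1})\to0.$$

*Proof.* We first find indices with $s_{n_i}\to\ell$ and $t_{n_i}\ge\ell/2$. If there are none, then there are $\ell'\in(\ell/2,\ell)$ and $N\ge2$ such that $t_n<\ell/2$ whenever $n\ge N$ and $s_n>\ell'$. For such $n$, (3.2) gives

$$s_n-\ell/2\le(1-\beta_n)(s_{n-1}-\ell/2),$$

so $s_{n-1}>\ell'$ too. Since $s_n>\ell'$ infinitely often, it follows that $s_n>\ell'$ for all $n\ge N$. Then $\ell'-\ell/2\le\pi_{N,n}(s_N-\ell/2)\to0$, a contradiction.

Pass to a subsequence with $y_{n_i}\rightharpoonup v$. Then $\langle v-p,Jx-Jp\rangle>0$, so $v\notin T^{-1}0$ by (2.2). By (3.2),

$$s_n+(1-\beta_n)\phi(y_n,y_{n-1})\le s_{n-1}+o(1).$$

Since $\limsup s_n=\ell$, the remaining assertions follow by induction on $j$. □

**Theorem 3.4.** *In Theorem 3.2, condition (V) may be replaced by (W) if $E$ is also weakly uniformly convex. In particular, this applies to every smooth and uniformly convex space.*

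*Proof.* Suppose that $s_n\not\to0$, and take $v$ and $\{n_i\}$ from Lemma 3.3. By Lemma 2.2(4), $y_{n_i-j}\rightharpoonup v$ for every $j\geq0$. By maximality, there is $(z,z^*)\in T$ with $\delta:=\langle v-z,z^*\rangle>0$. For any fixed $K$, summing (3.3) over $n_i-K<n\le n_i$ gives

$$\delta\limsup_{i\to\infty}\sum_{j=0}^{K-1}r_{n_i-j}\le M.$$

Since $M$ does not depend on $K$, this contradicts (W) when $K$ is a large multiple of $L$. Hence $s_n\to0$, and Lemma 3.1 applies. □

## 4. Converse theorems

All examples in this section have $x_1=x$. We first show how to prescribe the duality mapping along a sequence. The proof uses a locally finite sum of convex functions, a standard device in smooth renorming [7].

**Lemma 4.1.** *Let $X$ be separable and reflexive, let $\{u_j\}_{j\ge0}\subset X$ and $\{u_j^*\}_{j\ge0}\subset X^*$ be bounded, and let $w^*\in X^*$. Suppose that for all $j\geq0$ and $v\in X$,*

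$$\langle u_j,u_j^*\rangle=1,\qquad\sup_{i\ne j}|\langle u_i,u_j^*\rangle|<1,$$

$$|\langle u_j,w^*\rangle|\le\tfrac14,\qquad\limsup_{i\to\infty}|\langle v,u_i^*\rangle|\le|\langle v,w^*\rangle|.$$

*Then $X$ has an equivalent locally uniformly convex and Fréchet differentiable norm for which $Ju_j=u_j^*$ for all $j$.*

*Proof.* Take a norm $|\cdot|$ as in Theorem 2.1(1), scaled so that $|u_j|\le1/4$ for all $j$. Define

$$N_{-1}(v)^2=|v|^2+4\langle v,w^*\rangle^2,$$

$$N_j(v)^2=\langle v,u_j^*\rangle^2+\theta_j\bigl|v-\langle v,u_j^*\rangle u_j\bigr|^2\quad(j\ge0),$$

where $0<\theta_j\le2^{-j}$ is so small that $\sup_{i\ne j}N_j(u_i)<1$. These are equivalent Fréchet differentiable norms with a common Lipschitz constant.

Each $N_j$ is locally uniformly convex. Indeed, if $2N_j(v)^2+2N_j(v_n)^2-N_j(v+v_n)^2\to0$, then the same holds for each of the two seminorms defining $N_j$. Local uniform convexity of $|\cdot|$ then gives $v_n\to v$.

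Put $d_{-1}=3/4$. For $j\ge0$, choose $d_j\in[3/4,1)$ with $N_j(u_i)\le d_j$ for all $i\ne j$. Let

$$\psi_j(t)=\left(\frac{(t-d_j)^+}{1-d_j}\right)^2,\qquad\Psi=\sum_{j\ge-1}\psi_j\circ N_j,\qquad B=\{\Psi\le1\}.$$

The function $\Psi$ is even, convex, lower semicontinuous, and zero near the origin. Also, $N_j\le1$ on $B$ for every $j$. Hence $B$ is the unit ball of an equivalent norm $\|\cdot\|$.

For $v\in B$, we have $\limsup_jN_j(v)\le|\langle v,w^*\rangle|\le1/2$. So only finitely many terms of $\Psi$ are nonzero near $v$, and $\Psi$ is $C^1$ there. The unit sphere is therefore $\{\Psi=1\}$, and on it $\langle v,\Psi'(v)\rangle\ge1$ by convexity. The implicit function theorem shows that $\|\cdot\|$ is Fréchet differentiable.

Since $\Psi(u_j)=1$, we have $\|u_j\|=1$. Since $|\langle v,u_j^*\rangle|\le N_j(v)\le1$ on $B$, we have $Ju_j=u_j^*$.

Finally, let $v,v_n$ be unit vectors with $\|v+v_n\|\to2$. For a fixed $\lambda\in(0,1/2)$, put $m_n=(1-\lambda)v+\lambda v_n$. Then $\|m_n\|\to1$. If $\lambda$ is small, both $m_n$ and $m_n/\|m_n\|$ eventually lie in a neighborhood of $v$ on which $\Psi$ is Lipschitz. Thus $\Psi(m_n)\to1$. Choose $j$ with $N_j(v)>d_j$. As every term of $\Psi$ is convex,

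$$(1-\lambda)\psi_j(N_j(v))+\lambda\psi_j(N_j(v_n))-\psi_j(N_j(m_n))\to0.$$

The function $\psi_j$ is convex and nondecreasing, and it is strictly convex and strictly increasing near $N_j(v)$. Since $N_j(m_n)\le(1-\lambda)N_j(v)+\lambda N_j(v_n)$, both $N_j(v_n)$ and $N_j(m_n)$ must tend to $N_j(v)$. From $m_n=(1-2\lambda)v+\lambda(v+v_n)$, we get $N_j(v+v_n)\to2N_j(v)$. Hence $v_n\to v$. □

**Theorem 4.2.** *Suppose that (1.3) holds, $r:=\inf_n r_n>0$, and (V) fails. Then there are a separable, reflexive, locally uniformly convex space $E$ with a Fréchet differentiable norm, a maximal monotone $T\subset E\times E^*$ with $0\in T0$, and $x_1=x\in E$ such that the sequence (1.2) does not converge strongly.*

*Proof.* It suffices to make $y_n=J_{r_n}x_n$ diverge. Indeed, $Jx_{n+1}-Jy_n\to0$ because $\{y_n\}$ is bounded. So $x_n\to v$ would imply $\phi(v,y_n)\to0$, and then $y_n\to v$ by Lemma 2.2(3).

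We may assume that

$$\beta_n<1\quad(n\ge2),\qquad\varepsilon_2\ne\varepsilon_1. \tag{4.1}$$

To see this, let $m$ be the last index with $\beta_m=1$. Then $x_m=x$, so we may delete the pairs $(\beta_n,r_n)$ with $n<m$. If now $\varepsilon_2=\varepsilon_1$, then for every $E$, $T$, and $x$,

$$Jx_2-Jy_1=\beta_2(Jx-Jy_1)\in r_2Ty_1.$$

Thus $y_2=y_1$, and we may delete $(\beta_2,r_2)$. This can happen only finitely often, since $\varepsilon_n\to0$ and $\varepsilon_1>0$. These deletions merely shift $\{y_n\}$, and they preserve the hypotheses.

*Step 1. A slowly decaying sequence in a Hilbert space.* Define rational functions by

$$R_1(\lambda)=\frac1{1+r_1\lambda},\qquad R_n(\lambda)=\frac{\beta_n+(1-\beta_n)R_{n-1}(\lambda)}{1+r_n\lambda}.$$

They are positive and decreasing on $[0,\infty)$, and $R_n(0)=1$. For $\lambda>0$, the inequality $R_n(\lambda)\le\beta_n+R_{n-1}(\lambda)/(1+r\lambda)$ gives $R_n(\lambda)\to0$.

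Put $\omega_n=\beta_{n-1}+\beta_n+\beta_{n+1}+\pi_{1,n}$. Choose $2\le n_1<n_2<\cdots$, and then $\lambda_m\in(0,1/m)$, such that

$$\omega_n+R_n(1/m)\le4^{-m}\quad(n\ge n_m),\qquad R_n(\lambda_m)\ge\tfrac12\quad(n\le n_{m+1}).$$

For a constant $\kappa>0$, define in $\ell^2$

$$\tau=(\kappa2^{-m})_m,\qquad\zeta_n=(\kappa2^{-m}R_n(\lambda_m))_m,\qquad\Lambda=\operatorname{diag}(\lambda_m).$$

Then

$$\Delta\zeta_n+r_n\Lambda\zeta_n=\beta_n\tau. \tag{4.2}$$

Write $|\cdot|$ and $(\cdot\,|\,\cdot)$ for Hilbert norms and inner products. For $n_m\le n\le n_{m+1}$, we have $|\zeta_n|\ge\kappa2^{-m-1}$, while $R_n(\lambda_l)\le4^{-m}$ as soon as $1/m\le\lambda_l$. Consequently,

$$\omega_n=o(|\zeta_n|),\qquad\zeta_n/|\zeta_n|\rightharpoonup0. \tag{4.3}$$

As $\varepsilon_n\le\beta_n/r$, we can fix $\kappa$ so large that $\varepsilon_n\le|\zeta_n|/4$ for all $n$.

Let $z_n=(\varepsilon_n,\zeta_n)\in\mathbb R\oplus_2\ell^2$ and

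$$\sigma_n=\tfrac12(1-\beta_n)\bigl(|z_n||z_{n-1}|-(z_n|z_{n-1})\bigr)\quad(n\ge2).$$

We claim that $\sigma_n>0$. Otherwise $\zeta_n$ is a multiple of $\zeta_{n-1}$, so the rational function $R_n$ is a multiple of $R_{n-1}$. Evaluation at $0$ gives $R_n=R_{n-1}$. Hence $R_n(\lambda)=\beta_n/(\beta_n+r_n\lambda)$ has at most one pole, counted with multiplicity. But by (4.1),

$$R_2(\lambda)=\frac{1+\beta_2r_1\lambda}{(1+r_1\lambda)(1+r_2\lambda)}$$

has two poles, and the recursion never removes a pole. This proves the claim.

Put $q_n=|z_n|/((1-\beta_n)|z_{n-1}|)$. Since $|z_n|\le\varepsilon_n+\beta_n|\tau|+|z_{n-1}|$, (4.3) gives $\limsup q_n\le1$. Moreover,

$$\sigma_n=\frac{|z_n-q_n(1-\beta_n)z_{n-1}|^2}{4q_n}\ge\frac{(\varepsilon_n-q_n(1-\beta_n)\varepsilon_{n-1})^2}{4q_n}.$$

Therefore, for each $\delta\in(0,1)$ and all sufficiently large $n$,

$$\Delta\varepsilon_n>\delta\varepsilon_n\quad\Longrightarrow\quad\sigma_n\ge\delta^2\varepsilon_n^2/8. \tag{4.4}$$

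*Step 2. A scalar sequence which accumulates the variation of $\{\varepsilon_n\}$.* Put $\rho_1=b_1=0$. Given $b=(b_n)_{n\ge2}$ with entries in $[0,1]$, let $\rho_n$ for $n\geq2$ be the positive root of

$$\rho_n(\rho_n+\varepsilon_nb_n)=(1-\beta_n)\rho_{n-1}(\rho_n+\varepsilon_nb_{n-1})+\sigma_n. \tag{4.5}$$

Since $\sigma_n>0$, this root exists, is unique, and depends continuously on $b_2,\dots,b_n$. Put $\mu_n=\varepsilon_n/\rho_n$ for $n\ge2$. The map

$$b\longmapsto\bigl(\min\{1,\max\{0,b_n+\mu_{n+1}-\mu_n\}\}\bigr)_{n\ge2}$$

is continuous on the Hilbert cube. By the Schauder–Tychonoff theorem it has a fixed point, which we use from now on. It satisfies

$$(\mu_{n+1}-\mu_n)(b_n-t)\ge0\quad(n\ge2,\ 0\le t\le1). \tag{4.6}$$

For $t\in[0,1]$, put $F_1(t)=0$ and

$$F_n(t)=\rho_n\frac{1+\mu_nb_n}{1+\mu_nt}\quad(n\ge2).$$

Cross-multiplication and (4.6) show that

$$\frac{1+\mu_nb_{n-1}}{1+\mu_nt}\ge\frac{1+\mu_{n-1}b_{n-1}}{1+\mu_{n-1}t}\quad(n\ge3).$$

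Together with (4.5) and $\rho_1=0$, this gives

$$\Delta F_n(t)\ge\frac{\sigma_n}{\rho_n(1+\mu_nt)}>0\quad(n\ge2). \tag{4.7}$$

Let $A_n=F_n(0)=\rho_n+\varepsilon_nb_n$ and $B_n=F_n(1)$. For $n\geq2$, we have $B_n\le\rho_n\le A_n$ and $A_n-B_n=\mu_nB_n\le\varepsilon_n$. Hence

$$0\le\varepsilon_n-(A_n-B_n)=\mu_n(\rho_n-B_n)\le\varepsilon_n^2/\rho_n.$$

Since $\Delta B_n\ge0$, it follows that $\Delta\varepsilon_n\le\Delta A_n+\varepsilon_n^2/\rho_n$ for $n\ge3$. Using (4.4) and the case $t=0$ of (4.7), we obtain for large $n$

$$(\Delta\varepsilon_n)^+\le\delta\varepsilon_n+(1+8\delta^{-2})\Delta A_n.$$

Now $V_n=2\sum_{k\le n}\pi_{k,n}(\Delta\varepsilon_k)^+-\varepsilon_n$ and $\sum_{k\le n}\pi_{k,n}\varepsilon_k\le1/r$. By (2.3) and $A_n-\rho_n\to0$,

$$\limsup_{n\to\infty}V_n\le\frac{2\delta}r+2(1+8\delta^{-2})\limsup_{n\to\infty}\rho_n.$$

Since (V) fails and $\delta$ is arbitrary,

$$\limsup_{n\to\infty}\rho_n>0. \tag{4.8}$$

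We also need upper bounds. Put

$$\nu_n=(|z_n|^2+\rho_n^2)^{1/2},\qquad\gamma_n=\varepsilon_n-b_n\rho_n,\qquad c_n=\Delta\gamma_n/r_n.$$

We have $\rho_n\le\rho_{n-1}+\varepsilon_n+\sqrt{\sigma_n}$. This is trivial if $\rho_n\le\max\{\rho_{n-1},\sqrt{\sigma_n}\}$, and otherwise it follows on dividing (4.5) by $\rho_n$. Also, $\sigma_{n+1}=O(|z_n|^2)$ because $\{q_n\}$ is bounded, and $(1-\beta_n)\rho_{n-1}\le A_n\le\rho_n+\varepsilon_n$. With (4.3), these estimates give

$$|\gamma_n|\le\nu_n,\qquad A_{n+1}=O(\nu_n),\qquad c_n=O(\nu_n). \tag{4.9}$$

*Step 3. The space.* For $j\ge1$, define $k_j\in c_0$ by

$$k_j(i)=\begin{cases}A_i\,\pi_{1,j}/\pi_{1,i},&1\le i\le j+1,\\0,&i>j+1.\end{cases}$$

By (4.7), $A_i/\pi_{1,i}$ increases with $i$. Thus $\|k_j\|_\infty=A_{j+1}/(1-\beta_{j+1})=O(\nu_j)$. By (4.3), each coordinate of $k_j/\nu_j$ tends to $0$. So $k_j/\nu_j\rightharpoonup0$ in $c_0$.

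By Theorem 2.1(2), this sequence is bounded in a reflexive space $Y\subset c_0$. Passing to its closed span, we may take $Y$ separable. Its only possible weak cluster point in $Y$ is $0$, so it is weakly null in $Y$. The coordinate functionals $e_i$ form a bounded sequence in $Y^*$.

Let $E=\mathbb R\times\mathbb R\times\ell^2\times Y^*$, with dual $\mathbb R\times\mathbb R\times\ell^2\times Y$. For $n\ge1$, define

$$y_n=(c_n,\varepsilon_n,\zeta_n,\rho_ne_n),\qquad y_n^*=(0,\gamma_n,\zeta_n,k_n).$$

Then

$$\langle y_i,y_j^*\rangle=(z_i|z_j)+G_{ij},\qquad G_{ij}=\rho_ik_j(i)-\varepsilon_ib_j\rho_j.$$

We have $G_{ii}=\rho_i^2$, so $\langle y_i,y_i^*\rangle=\nu_i^2$. We claim that

$$|\langle y_i,y_j^*\rangle|<\nu_i\nu_j\quad(i\ne j). \tag{4.10}$$

The lower bound follows from $(z_i|z_j)\ge0$ and $G_{ij}\ge-\varepsilon_i\rho_j\ge-\nu_i\nu_j/4$. For the upper bound, use $|z_i||z_j|+\rho_i\rho_j\le\nu_i\nu_j$ and distinguish three cases.

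* If $2\le i<j$, then (4.7) gives $\pi_{i,j}F_i(b_j)<F_j(b_j)=\rho_j$. This is equivalent to $G_{ij}<\rho_i\rho_j$.
* If $j=i-1$, then (4.5) gives $G_{ij}=\rho_i\rho_j+\sigma_i/(1-\beta_i)$. The last term is half of the positive number $|z_i||z_j|-(z_i|z_j)$.
* If $i=1<j$ or $j\le i-2$, then $G_{ij}\le0$. Moreover $|z_i||z_j|<\nu_i\nu_j$, because one of $\rho_i,\rho_j$ is positive.

This proves (4.10).

The sequences $u_n=y_n/\nu_n$ and $u_n^*=y_n^*/\nu_n$ are bounded. Put $x^*=(1,0,\tau,0)$, choose $\nu_0>\sup_{n\geq1}|\langle u_n,x^*\rangle|$, and set

$$x=(\nu_0^2,0,0,0),\qquad u_0=x/\nu_0,\qquad u_0^*=x^*/\nu_0,\qquad w^*=(0,1,0,0).$$

We check the hypotheses of Lemma 4.1. Clearly $\langle u_j,u_j^*\rangle=1$, and $|\langle u_j,w^*\rangle|\le1/4$ by the choice of $\kappa$. For fixed $j\ge1$, we have $\langle u_0,u_j^*\rangle=0$, and $\langle u_i,u_j^*\rangle\to0$ as $i\to\infty$ by (4.3). So (4.10) gives $\sup_{i\ne j}|\langle u_i,u_j^*\rangle|<1$. For $j=0$, this holds by the choice of $\nu_0$. Finally, the last two components of $u_n^*$ are weakly null and $|\gamma_n|\le\nu_n$, so

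$$\limsup_{n\to\infty}|\langle v,u_n^*\rangle|\le|\langle v,w^*\rangle|\quad(v\in E). \tag{4.11}$$

Give $E$ the norm of Lemma 4.1. Then $Jx=x^*$ and $Jy_n=y_n^*$.

*Step 4. The operator.* Put

$$a_n=(\varepsilon_n,\,-c_n,\,\Lambda\zeta_n,\,-\Delta k_n/r_n)\in E^*.$$

The vector $\Delta k_n$ is nonnegative and is supported on the coordinate $n+1$; for $n=1$, this uses $A_1=0$. Hence $\langle y_n,a_n\rangle=(\zeta_n|\Lambda\zeta_n)\ge0$, and

$$\langle y_i-y_j,a_i-a_j\rangle=\bigl(\zeta_i-\zeta_j\,\big|\,\Lambda(\zeta_i-\zeta_j)\bigr)+\frac{\rho_i(\Delta k_j)(i)}{r_j}+\frac{\rho_j(\Delta k_i)(j)}{r_i}\ge0.$$

By Zorn's lemma, some maximal monotone $T$ contains $(0,0)$ and all the pairs $(y_n,a_n)$.

By (4.2) and the definitions, $\Delta y_n^*+r_na_n=\beta_nx^*$. That is, $Jy_1+r_1a_1=Jx$ and

$$Jy_n+r_na_n=\beta_nJx+(1-\beta_n)Jy_{n-1}\quad(n\ge2).$$

By induction, $y_n=J_{r_n}x_n$ for the sequence (1.2) with $x_1=x$.

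Suppose that $y_n\to v$. Then $\langle v,w^*\rangle=\lim\varepsilon_n=0$, and (4.11) gives

$$\rho_n\le\nu_n=\langle y_n,u_n^*\rangle=\langle v,u_n^*\rangle+o(1)\to0.$$

This contradicts (4.8). □

**Corollary 4.3.** *Let $\inf_n r_n>0$ and assume (1.3). Then the following are equivalent:*

1. *For every smooth, reflexive, locally uniformly convex $E$, every maximal monotone $T\subset E\times E^*$ with a zero, and every $x_1=x\in E$, the sequence (1.2) converges strongly.*
2. *Condition (V) holds.*

*These conditions hold for every $\{\alpha_n\}$ satisfying (1.3) if and only if $r_n\to\infty$.*

*Proof.* The equivalence follows from Theorems 3.2 and 4.2. If $r_n\to\infty$, then (V) holds by Lemma 2.3. Otherwise, choose $C$ and indices with $n_1\ge3$, $n_{i+1}\ge n_i+2$, and $r_{n_i}\le C$. Put $\beta_{n_i}=1/(i+1)$, and put $\beta_n=0$ for the other $n\ge2$. Then (1.3) holds and $|\Delta\varepsilon_k|\ge\beta_k/C$ for all $k\ge2$. Hence $\liminf V_n\ge1/C$. □

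For example, $r_n=1$ and $\alpha_n=(2+(-1)^n)/(3n)$ satisfy the parameter assumptions of Theorem 1.2 but not (V). That theorem therefore fails for reflexive, locally uniformly convex spaces with Fréchet differentiable norms.

We next show that local uniform convexity cannot be weakened.

**Theorem 4.4.** *For a smooth, strictly convex, reflexive space $E$, the following are equivalent:*

1. *$E$ is locally uniformly convex.*
2. *For every maximal monotone $T\subset E\times E^*$ with a zero, every $x_1=x\in E$, and all parameters satisfying (1.3) and $r_n\to\infty$, the sequence (1.2) converges strongly to $Px$.*

*Proof.* Theorem 3.2 and Lemma 2.3 show that (1) implies (2).

Suppose that (1) fails. Choose unit vectors $p,v_k$ with $\inf_k\|v_k-p\|>0$ and $\|p+v_k\|\to2$. We may assume that $v_k\rightharpoonup v$ and $\|p+v_k\|=2-b_k^4$, where $0<b_k<1$ and $b_k\to0$. A norming functional of $p+v_k$ is at least $1-b_k^4$ on the segment $[p,v_k]$. So for $m=(1-t)p+tv_k$ with $t\in[0,1]$,

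$$(1-t)\phi(p,m)+t\phi(v_k,m)=1-\|m\|^2\le2b_k^4. \tag{4.12}$$

We choose $x$ and $q_k\rightharpoonup p$ such that, for large $k$,

$$h_k:=\langle q_k-p,d_k\rangle>0,\qquad\text{where }d_k=Jx-Jq_k. \tag{4.13}$$

*Case 1: $v=p$.* Let $x=0$ and $m_k=(p+v_k)/2$. By (4.12), $\|m_k\|\to1$ and $\langle p,Jm_k\rangle\to1$. Take $q_k=c_km_k$, where $c_k\to1$ and $0<c_k<\langle p,Jm_k\rangle/\|m_k\|^2$. Then (4.13) holds, and $\liminf\|q_k-p\|>0$.

*Case 2: $v\ne p$.* Choose $x$ with $\langle v-p,Jx\rangle=1$, and let $q_k=p+b_k^2(v_k-p)$. By (4.12), $\phi(v_k,q_k)\le2b_k^2$ and $\phi(p,q_k)\to0$. Thus

$$2\langle v_k-p,Jq_k\rangle=\phi(p,q_k)-\phi(v_k,q_k)\to0,$$

so $h_k=b_k^2(1+o(1))$. Note also that $\phi(v_k,x)\to\phi(p,x)-2$.

In either case, pass to a subsequence such that $\langle q_k-q_l,d_k\rangle\ge h_k/2>0$ for $k<l$. Choose $0<\eta_l\le b_l/l$ inductively so that

$$\eta_l|\langle q_k-q_l,d_l\rangle|\le\eta_kh_k/2\quad(k<l).$$

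The pairs $(q_k,\eta_kd_k)$ and $(p,0)$ then form a monotone set. Let $T$ be a maximal monotone extension. If $w\in T^{-1}0$, then $\langle q_k-w,d_k\rangle\ge0$, so $\phi(q_k,x)\le\phi(w,x)$ by (2.1). Weak lower semicontinuity gives $\phi(p,x)\le\phi(w,x)$. Hence $Px=p$.

Put $r_1=1$. We divide the indices $n\ge2$ into consecutive finite blocks, and on the $k$th block we use $\beta_n=b_k$ and $r_n=b_k/\eta_k\ge k$. On this block, monotonicity and (2.1) give

$$2r_n\langle y_n-q_k,a_n\rangle\ge2b_k\langle y_n-q_k,d_k\rangle=b_k\bigl(\phi(y_n,q_k)+\phi(q_k,x)-\phi(y_n,x)\bigr).$$

Substituting in (3.1), we obtain

$$\phi(q_k,y_n)+b_k\phi(y_n,q_k)\le(1-b_k)\phi(q_k,y_{n-1}).$$

If the block were continued indefinitely, we would thus have $\phi(q_k,y_n)\to0$ and $\phi(y_n,q_k)\to0$. We use this to choose its last index $n_k$.

In Case 1, Lemma 2.2(1) would give $x_n=(1-b_k)y_{n-1}\rightharpoonup(1-b_k)q_k$. So every sufficiently large $n_k$ satisfies

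$$\|x_{n_k}-p\|\ge\|(1-b_k)q_k-p\|-1/k.$$

In Case 2, $x_n$ minimizes $b_k\phi(\cdot,x)+(1-b_k)\phi(\cdot,y_{n-1})$, because this function differs from $\phi(\cdot,x_n)$ by a constant. Hence $\phi(x_n,x)\le\phi(v_k,x)+\phi(v_k,y_{n-1})/b_k$. By Lemma 2.2(2), every sufficiently large $n_k$ satisfies

$$\phi(x_{n_k},x)\le\phi(v_k,x)+3b_k.$$

Choose the blocks successively in this way, the $k$th having length at least $1/b_k$. Then (1.3) holds and $r_n\to\infty$, but $x_{n_k}\not\to p$ in both cases. □

**Proposition 4.5.** *Let $E\ne\{0\}$ and suppose that (W) fails. Then there is $\{\alpha_n\}$ satisfying (1.3) such that, for $T=J$ and any $x_1=x\ne0$, the sequence (1.2) does not converge to $Px=0$.*

*Proof.* Choose successive disjoint intervals $I_m\subset\mathbb N$ of length $m$ with $\sum_{n\in I_m}r_n\le1/m$. Put $\alpha_n=1/m$ on $I_m$ and $\alpha_n=0$ elsewhere. Then (1.3) holds. Since $J_ru=u/(1+r)$, we have $x_n=\xi_nx$, where $0<\xi_n\le1$ and

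$$1-\xi_{n+1}\le(1-\alpha_n)(1-\xi_n)+r_n.$$

For $n=\max I_m$, this gives $1-\xi_{n+1}\le e^{-1}+1/m$. Hence $\xi_n\not\to0$. □

## 5. Applications

For convex minimization, the divergence found in Theorem 4.2 cannot occur.

**Theorem 5.1.** *Let $E$ be smooth, reflexive, and locally uniformly convex, and let $f:E\to(-\infty,\infty]$ be a proper lower semicontinuous convex function with a minimizer. Given $x,x_1\in E$, define*

$$y_n=\operatorname*{arg\,min}_{y\in E}\Bigl\{f(y)+\frac1{2r_n}\phi(y,x_n)\Bigr\},\qquad x_{n+1}=J^{-1}\bigl(\alpha_nJx+(1-\alpha_n)Jy_n\bigr).$$

*Assume (1.3) and either (V) or $\inf r_n>0$. Then $\{x_n\}$ converges strongly to the generalized projection of $x$ onto $\operatorname{arg\,min}f$.*

*Proof.* The operator $T=\partial f$ is maximal monotone [14], its zeros are the minimizers of $f$, and $y_n=J_{r_n}x_n$. Under (V), apply Theorem 3.2.

Suppose instead that $\inf r_n>0$ and $s_n\not\to0$. Take $v$ and $\{n_i\}$ from Lemma 3.3. By (3.1),

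$$0\le2r_n\bigl(f(y_n)-f(p)\bigr)\le2r_n\langle y_n-p,a_n\rangle\le s_{n-1}-s_n+\beta_n\phi(p,x).$$

The right-hand side tends to $0$ along $\{n_i\}$. Thus $f(y_{n_i})\to\min f$, and $v$ minimizes $f$ by weak lower semicontinuity. This contradicts $v\notin T^{-1}0$. So $s_n\to0$, and Lemma 3.1 applies. □

We finish with variational inequalities.

**Theorem 5.2.** *Let $C$ be a nonempty closed convex subset of a smooth, reflexive, locally uniformly convex space $E$. Let $A:C\to E^*$ be monotone and hemicontinuous, and suppose that*

$$S=\{v\in C:\langle y-v,Av\rangle\ge0\text{ for all }y\in C\}\ne\emptyset.$$

*Given $x,x_1\in E$, let $y_n\in C$ be the solution of*

$$\langle y-y_n,\,r_nAy_n+Jy_n-Jx_n\rangle\ge0\quad(y\in C),$$

*and put $x_{n+1}=J^{-1}(\alpha_nJx+(1-\alpha_n)Jy_n)$. If (1.3) and (V) hold, then $\{x_n\}$ converges strongly to the generalized projection of $x$ onto $S$. If $E$ is also weakly uniformly convex, (W) may replace (V).*

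*Proof.* Let $N_C$ be the normal cone operator of $C$. By [15], $T=A+N_C$ is maximal monotone, and $T^{-1}0=S$. The inequality defining $y_n$ says that $Jx_n\in Jy_n+r_nTy_n$. The assertions now follow from Theorems 3.2 and 3.4. □
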